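# Exact Limits of the Passivity Index Condition for Lossless Power Systems with Control Dead Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The passivity index condition of Yang et al. certifies a lossless power system when the excess of passivity at every bus covers the shortage of the network. This paper determines how far each side of that condition can be pushed. For line angles up to $90^\circ$, we give a sharp lower bound on the shortage in terms of line loading. A shunt-free network that carries active power always has a shortage if its largest voltage ratio is below $3+2\sqrt2$, and it need not have one above that value. For bus models that include the flux-decay generator, we find the largest index that any causal local controller with dead time $h$ can provide. In the angle channel of a generator with damping $D$ it is $2D/h$, whatever the inertia. This limit also binds designs that do not rely on passivity. Linear local controllers that stabilize the linearized system, and tolerate the connection of idle passive buses, exist if and only if the network Hessian plus the maximal indices is positive definite. Finally, for shunt-free networks at unit voltage with line angles up to $90^\circ$, the original condition requires $h\bar Q<\frac{3+\sqrt{17}}2D$ at every generator, where $\bar Q$ is the mean reactive injection. The constant is optimal.

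## I. INTRODUCTION

Power systems now contain many devices with different dynamics and different owners, so stability conditions that each device can meet on its own are valuable. Yang et al. [1], [2] proposed such a condition for lossless networks. Their Condition C1 asks each bus to be output feedback passive with index $\sigma>-\lambda$, where $\lambda$ is an eigenvalue of the network Hessian. They observed numerically that $\lambda$ is negative unless the power flow is very light. They also showed that instantaneous feedback gives a synchronous generator (SG) any desired $\sigma$. The reach of the condition thus depends on how small $-\lambda$ can be in a loaded network, and on how large $\sigma$ can be when feedback takes time to act.

One line of later work relaxes the condition. Ru et al. [3] replace $\sigma$ by a matrix at each bus. The certificates in [4]–[6] compensate the shortage through voltage droop. Bačić et al. [7] obtain a necessary and sufficient matrix test for devices that are assumed passive after a loop shift. These results assess given devices, and do not bound what all possible controllers can supply.

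Another line concerns obstructions and delays. Peng et al. [8] show that relative degree can rule out passivity certificates. Pates and Mallada [9] give decentralized design conditions for frequency control that admit delays. In haptics, Colgate and Schenkel [10] proved that a sampled virtual spring is passive only up to a stiffness of twice the physical damping divided by the sampling period. This is the closest precedent we know for our bus-side bound.

In this paper we find exact limits on both sides of the condition. They also cover the matrix-valued indices of [3]. There are three main results.

- For line angles up to $90^\circ$, the average index must satisfy an explicit lower bound in terms of line loading. The bound is sharp for every voltage band (Theorem 1).
- For the bus model (1), a local controller with dead time can provide an index $\Sigma_i$ if and only if $\Sigma_i\preceq\Sigma_i^\star$, an explicit diagonal matrix. Nonlinear and time-varying controllers are included (Theorem 3).
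- On any given lossless network with Hessian $H$, linear plug-and-play stabilization in the sense of Definition 3 is possible if and only if $H+\Sigma^\star\succ0$. The controlled buses are not assumed passive (Theorem 4).

Several ideas come from other fields. Averaging a Hessian over sine and cosine test vectors is familiar from harmonic maps [11] and Kuramoto networks [12]. Our optimal controller is a filtered form of the wave-variable construction in teleoperation [13], and its optimality is related to Krein's extension problem [14]. That stability against passive environments forces passivity is the principle of Colgate and Hogan [15].

## II. Preliminaries and Formulations

Consider a connected lossless network with $n$ buses and an equilibrium $V_i^*\angle\theta_i^*$. The port variables of bus $i$ are

$$y_i=(\theta_i-\theta_i^*,\;V_i-V_i^*)^T,\qquad w_i=\Big(P_i-P_i^*,\;\frac{Q_i}{V_i}-\frac{Q_i^*}{V_i^*}\Big)^T.$$

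We write $x^\dagger$ for the conjugate transpose and $\mathrm j=\sqrt{-1}$.

### A. Modeling Bus Dynamics with Dead Time

Each bus has an angle channel $r=1$ and a voltage channel $r=2$, with

$$m_{ir}\ddot y_{ir}+d_{ir}\dot y_{ir}+k_{ir}y_{ir}=-w_{ir}+v_{ir}.\tag{1}$$

Here $m_{ir}\ge0$, $d_{ir}>0$, $k_{ir}\in\mathbb R$, and $v_{ir}$ is the control.

The flux-decay SG of [1] has exactly this form. With $X=x_d-x_d'>0$, its coefficients $(m,d,k)$ are $(M,D,0)$ and $(0,T_d'/X,1/X)$. Its controls are $P^g-P^{g*}$ and $(E_f-E_f^*)/X$.

**Definition 1.** A local controller has *dead times* $h_{i1},h_{i2}>0$ if $v_{ir}(t)$ is determined by the history of $(y_i,w_i)$ up to time $t-h_{ir}$, and vanishes when that history is zero. Its output is locally integrable, and it is otherwise arbitrary.

Any smooth motion $y_i$ starting from rest can be imposed through the port, because (1) determines $v_i$ and $w_i$ step by step.

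**Definition 2.** A controlled bus has the symmetric *index* $\Sigma_i\in\mathbb R^{2\times2}$ if, for every $T>0$,

$$-\int_0^T(w_i+\Sigma_iy_i)^T\dot y_i\,dt\ge0\tag{2}$$

for all smooth motions that start from rest and are sufficiently small in $C^2[0,T]$.

*Remark 1.* For $\Sigma_i=\sigma I$, (2) is the integrated form of the OFP($\sigma$) inequality in [1]. It follows from that inequality when the storage has a local minimum at the equilibrium and the controller state depends continuously on its inputs. Because of the delay, we allow the storage to be a functional of past signals.

### B. Modeling the Network

Let $b_{ij}>0$ be the line susceptances and $\beta_i$ the shunts, counted positive when inductive. The network energy is

$$W_N=\sum_i\tfrac12\beta_iV_i^2+\sum_{\{i,j\}}b_{ij}\big(\tfrac12V_i^2+\tfrac12V_j^2-V_iV_j\cos\theta_{ij}\big).$$

Let $\tilde W_N(y)$ be $W_N$ minus its affine approximation at the equilibrium. The power flow equations read $w=\nabla\tilde W_N(y)$.

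Put $H=\nabla^2\tilde W_N(0)$. On variations $(\phi_i,u_i)$ of angle and voltage, shunt $i$ contributes $\beta_iu_i^2$ to the quadratic form of $H$. Line $\{i,j\}$ contributes $b_{ij}$ times

$$u_i^2+u_j^2-2u_iu_j\cos\theta_{ij}^*+2(\phi_i-\phi_j)(V_j^*u_i+V_i^*u_j)\sin\theta_{ij}^*+V_i^*V_j^*(\phi_i-\phi_j)^2\cos\theta_{ij}^*.\tag{3}$$

A uniform rotation lies in $\ker H$. As in [2], let $\lambda=\lambda_{\min}(H)$. The network has a *shortage* if $\lambda<0$, and then $\lambda$ agrees with the index in [1]. It has an *excess* if $H\succeq0$ and the rotation spans the kernel. Condition C1 requires every bus to have an index $\sigma I$ with $\sigma>-\lambda$, certified by a positive definite storage.

We measure the loading by

$$\Lambda=\frac1n\sum_{\{i,j\}}2b_{ij}(1-\cos\theta_{ij}^*).$$

It is positive whenever a line carries active power. In a shunt-free network with $V_i^*\equiv1$, it equals $\bar Q=\frac1n\sum_iQ_i^*$.

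### C. Modeling Plug-and-Play Operation

A *linear local controller* with the given dead times yields a port relation $-\hat w_i=Z_i(s)\hat y_i$, where

$$Z_i(s)=\operatorname{diag}_r(m_{ir}s^2+d_{ir}s+k_{ir})+\operatorname{diag}_r(e^{-sh_{ir}})K_i(s).\tag{4}$$

The $2\times2$ matrix $K_i$ is real for real $s$ and meromorphic near the closed right half-plane. It is polynomially bounded for large $|s|$ in that half-plane. Every rational $K_i$ is allowed, including unstable, integrating and cross-coupled ones.

An *idle bus of level* $\sigma_0\ge0$ has dynamics

$$M'\ddot y'+D'\dot y'+K'y'=-w',$$

with real symmetric $2\times2$ matrices $M',D'\succ0$ and $K'\succ\sigma_0I$. It has index $\sigma_0I$ with a positive definite storage. It is joined by one line, of any susceptance, to a host bus with the same equilibrium phasor. Its connection does not change the power flow.

The linearized system has the form $A(s)\hat y=0$. Without idle buses, $A=H+Z$ with $Z=\bigoplus_iZ_i$. We call it *stable* if $A^{-1}$ is analytic and bounded on $\operatorname{Re}s>0$.

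**Definition 3.** Linear local controllers are *plug-and-play stabilizing at level* $\sigma_0$ if the linearized system is stable, and remains stable whenever idle buses of level $\sigma_0$ are connected, at most one per host.

A matrix function $F$ is *positive real* if it is analytic and satisfies $F+F^\dagger\succeq0$ on $\operatorname{Re}s>0$. We use three classical facts.

- **(F1)** If $F$ is positive real and $\det F\not\equiv0$, then $F^{-1}$ is positive real [16].
- **(F2)** If a positive real function is meromorphic at $0$, its pole there is at most simple and has a Hermitian positive semidefinite residue. Subtracting this pole leaves a positive real function [16].
- **(F3)** Let $f$ be analytic on the closed right half-plane with $|f(s)|\le Ce^{C|s|}$. If $|f|\le1$ on the imaginary axis and $\limsup_{s\to+\infty}s^{-1}\log|f(s)|\le0$, then $|f|\le1$ throughout [17, Thm. 6.2.4].

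## III. Passivity Shortage Induced by Power Flow

We first bound the indices that a loaded network demands, and then specialize the bound to $\lambda$.

**Assumption 1.** Every $V_i^*$ lies in a band $[V_-,V_+]$ with $V_->0$, and $\cos\theta_{ij}^*\ge0$ on every line.

### A. The Least Average Index

Let $\bar\beta$ be the mean shunt, and define

$$\psi(t)=2-\max\{(tV_--2)^2,\,(tV_+-2)^2\}.$$

**Theorem 1.**

(a) Let Assumption 1 hold. Suppose symmetric matrices $\Sigma_i$ satisfy $H+\bigoplus_i\Sigma_i\succeq0$. Let $\sigma_\theta$ and $\sigma_V$ be the means of their first and second diagonal entries. Then

$$t^2\sigma_\theta+\sigma_V+\bar\beta\ \ge\ \Lambda\psi(t)\qquad\text{for all }t\ge0.\tag{5}$$

(b) Conversely, let $\sigma_\theta,\sigma_V\ge0$ and $\Lambda>0$ satisfy (5) strictly for all $t\ge0$, with $\bar\beta=0$. Then some shunt-free network with loading $\Lambda$ satisfies Assumption 1 and

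$$H+\bigoplus_i\operatorname{diag}(\sigma_\theta,\sigma_V)\succeq0.$$

The kernel contains at most the rotation, and the line angles can be arbitrarily small.

*Proof.* (a) Evaluate the quadratic form at

$$\phi_i=-t\sin(\theta_i^*-\alpha),\qquad u_i=\cos(\theta_i^*-\alpha),$$

and add the results for $\alpha=0$ and $\alpha=\pi/2$. The products $u_iu_j$, $\phi_i\phi_j$ and $\phi_iu_j$ add up to $\cos\theta^*_{ij}$, $t^2\cos\theta^*_{ij}$ and $-t\sin\theta^*_{ij}$, respectively.

In particular, the off-diagonal entries of $\Sigma_i$ drop out. The indices and shunts contribute $n(t^2\sigma_\theta+\sigma_V+\bar\beta)$. By (3), a line with $c=\cos\theta_{ij}^*$ contributes $2b_{ij}(1-c)q(c)$, where

$$q(c)=(1+c)\big(1-t(V_i^*+V_j^*)\big)+c\,t^2V_i^*V_j^*.$$

This function is affine in $c$, and

$$q(1)=(tV_i^*-2)(tV_j^*-2)-2\le-\psi(t),$$

$$q(0)\le1-2tV_-\le(tV_--2)^2-2\le-\psi(t).$$

So the lines contribute at most $-n\Lambda\psi(t)$. The total is nonnegative, which gives (5).

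(b) Define the convex quadratics

$$f_\pm(t)=t^2\sigma_\theta+\sigma_V+\Lambda\big((tV_\pm-2)^2-2\big).$$

Their maximum is positive for $t\ge0$ by hypothesis, and both are positive for $t<0$. At the minimizer of the maximum, a convex combination of the active derivatives vanishes. Hence $pf_-+(1-p)f_+>0$ on $\mathbb R$ for some $p\in[0,1]$. After a small perturbation we may take $0<p<1$. With $\mu_a=pV_-^a+(1-p)V_+^a$, this positivity says that

$$\begin{pmatrix}\sigma_\theta+\Lambda\mu_2&-2\Lambda\mu_1\\-2\Lambda\mu_1&\sigma_V+2\Lambda\end{pmatrix}\succ0.\tag{6}$$

Take two rings of $N\ge5$ buses, at voltages $V_-$ and $V_+$. Put bus $l$ of each ring at angle $l\vartheta$, where $\vartheta=2\pi/N$, and let $c=\cos\vartheta$. Give the lines of the two rings the susceptances $p\Lambda/(1-c)$ and $(1-p)\Lambda/(1-c)$. Join corresponding buses by ties of susceptance $b$. The loading is $\Lambda$ for every $b$.

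First restrict the form to variations that agree at the two ends of each tie. The discrete Fourier transform splits it into $2\times2$ blocks indexed by $\nu\in\{0,\vartheta,\dots,(N-1)\vartheta\}$. Up to a positive factor and a unitary diagonal scaling, these blocks are

$$\begin{pmatrix}\sigma_\theta&0\\0&\sigma_V\end{pmatrix}+\frac{\Lambda}{1-c}\begin{pmatrix}\mu_2c(1-\cos\nu)&-\mu_1\sin\vartheta\sin\nu\\-\mu_1\sin\vartheta\sin\nu&1-c\cos\nu\end{pmatrix}.\tag{7}$$

There are three cases.

- For $\nu=0$, the block is $\operatorname{diag}(\sigma_\theta,\sigma_V+\Lambda)$. Its only possible null vector is the rotation.
- For $\nu=\pm\vartheta$, the block tends to (6) as $N\to\infty$, up to the sign of its off-diagonal entries. It is positive definite for large $N$.
- For all other $\nu$, we have $\cos\nu\le\cos2\vartheta<c-\sin^2\vartheta$. The last matrix in (7) has a positive diagonal. Since $\mu_2\ge\mu_1^2$, its determinant is at least $\mu_1^2(1-\cos\nu)(c-\sin^2\vartheta-\cos\nu)>0$.

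By (3), each tie adds $b[(u_i-u_j)^2+V_-V_+(\phi_i-\phi_j)^2]$. The sum of these terms vanishes exactly on the subspace just considered. A form that is positive definite on that subspace therefore becomes positive definite everywhere for large $b$. When $\sigma_\theta=0$, apply this argument modulo the rotation. ∎

### B. Consequence for the Network Index

Define $\kappa=\sup_{t\ge0}\psi(t)/(1+t^2)$.

**Corollary 2.** Consider shunt-free networks with $\Lambda>0$ that satisfy Assumption 1.

(a) If $V_+/V_-<3+2\sqrt2$, then $-\lambda\ge\kappa\Lambda>0$, and $\kappa$ cannot be increased. For $V_-=V_+=1$, we have $\kappa=(\sqrt{17}-3)/2$.

(b) If $V_+/V_->3+2\sqrt2$, networks with an excess of passivity exist at every loading.

*Proof.* We have $\psi(t)>0$ exactly when both $tV_\pm$ lie in $(2-\sqrt2,2+\sqrt2)$. Such a $t$ exists exactly when $V_+/V_-<3+2\sqrt2$.

Theorem 1(a) with $\Sigma_i=-\lambda I$ gives the bound. Theorem 1(b) with $\sigma_\theta=\sigma_V>\kappa\Lambda$ gives sharpness. At unit voltage, $\kappa$ is the largest eigenvalue of $\left(\begin{smallmatrix}-1&2\\2&-2\end{smallmatrix}\right)$.

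Above the threshold, $\psi<0$ everywhere. Theorem 1(b) then applies with $\sigma_\theta=\sigma_V=0$. ∎

*Remark 2.* These results make the numerical observation in [1, Remark 3] precise. Taking $\Sigma_i=0$ and $t=4/(V_-+V_+)$ in (5) shows that, under Assumption 1, an excess requires

$$\Big[2-4\Big(\frac{V_+-V_-}{V_++V_-}\Big)^2\Big]\Lambda\le\bar\beta.$$

In a $\pm10\%$ band this reads $1.96\Lambda\le\bar\beta$, so the flow must be light compared with the inductive shunts. The extremal networks carry a circulating flow, and the constants may improve on narrower classes such as radial networks.

## IV. Passivity Excess Attainable via Control

This section finds the largest index that a bus can supply, and shows that it decides plug-and-play stabilizability. Theorems 3 and 4 do not use Assumption 1. Define

$$\Sigma_i^\star=\operatorname{diag}_r\Big(k_{ir}+\frac{2d_{ir}}{h_{ir}}\Big),\qquad\Sigma^\star=\bigoplus_i\Sigma_i^\star.$$

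For an SG, the two entries are $2D/h_1$ and $(1+2T_d'/h_2)/X$.

### A. The Largest Index under Dead Time

**Theorem 3.** Some local controller with dead times $h_{i1},h_{i2}$ gives bus (1) the index $\Sigma_i$ if and only if $\Sigma_i\preceq\Sigma_i^\star$.

If $\Sigma_i\prec\Sigma_i^\star$, the index is obtained with a positive definite storage by the controller

$$\varepsilon v_{ir}(t)+\int_{t-h_{ir}}^tv_{ir}(\tau)\,d\tau=-g_{ir}\,y_{ir}(t-h_{ir}).\tag{8}$$

Here $\varepsilon>0$ and $0<g_{ir}<2d_{ir}$ are chosen so that

$$\Sigma_i\prec\Sigma_i^c:=\operatorname{diag}_r\Big(k_{ir}+\frac{g_{ir}}{h_{ir}+\varepsilon}\Big).$$

*Proof.* We omit the subscript $i$.

*Necessity.* Given $\eta>0$, choose a smooth step $\chi$ from $0$ to $1$ with $\dot\chi$ supported in $(0,1)$ and $\int\dot\chi^2\le1+\eta$. For small $a\in\mathbb R^2$, impose

$$y_r(t)=a_r\chi(t/h_r).\tag{9}$$

Before time $h_r$ the control $v_r$ is zero, and after time $h_r$ the velocity $\dot y_r$ is zero. Thus $v_r\dot y_r\equiv0$. With $T=\max_rh_r$, the inertial term in (1) integrates to zero, and

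$$-\int_0^Tw^T\dot y\,dt\le\sum_r\Big(\frac{k_r}2+\frac{(1+\eta)d_r}{h_r}\Big)a_r^2.$$

By (2), the left side is at least $\frac12a^T\Sigma a$. Letting $\eta\to0$ gives $\Sigma\preceq\Sigma^\star$.

*Sufficiency.* In one channel put $z=v-g\dot y$ and $z_h(t)=z(t-h)$. Equation (8) gives

$$\varepsilon v+\int_{t-h}^tz\,d\tau=-gy,\qquad\varepsilon\dot v=z_h-v.$$

Define

$$U=\frac1{2g}\Big(\varepsilon v^2+\int_{t-h}^tz^2\,d\tau\Big).$$

The first identity and the Cauchy–Schwarz inequality give $U\ge gy^2/(2(h+\varepsilon))$. The second gives

$$2g\dot U=z^2-v^2-(z_h-v)^2\le-2gv\dot y+g^2\dot y^2.$$

Now take

$$S=\sum_r\big(\tfrac12m_r\dot y_r^2+\tfrac12k_ry_r^2+U_r\big)-\tfrac12y^T\Sigma y.$$

Since $\Sigma\prec\Sigma^c$, the storage $S$ dominates a positive multiple of $|y|^2+\sum_r(m_r\dot y_r^2+U_r)$. By (1),

$$\dot S\le-(w+\Sigma y)^T\dot y-\sum_r(d_r-g_r/2)\dot y_r^2.\tag{10}$$

Integrating from rest gives (2).

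For the boundary case take $\varepsilon=0$ and $g=2d$, that is, $v(t)=v(t-h)-2d\dot y(t-h)$. The same calculation gives (10), with $S\ge0$ for every $\Sigma\preceq\Sigma^\star$. ∎

*Remark 3.* The PI governor of [1] does not reach this limit when it is delayed. Under a sinusoidal motion of frequency $\omega$, its mean supply is proportional to

$$D+K_P\cos\omega h_1-K_I\frac{\sin\omega h_1}{\omega}.$$

This quantity must be nonnegative if the bus has any index. At $\omega h_1=\pi/2$ it gives $K_I\le\pi D/(2h_1)$. A slow ramp shows that the angle index is at most $K_I$. So PI control achieves at most the fraction $\pi/4$ of the optimum.

### B. Exact Condition for System-Wide Stability

**Theorem 4.** Fix a lossless network, buses (1), their dead times, and any $\sigma_0\ge0$. The following are equivalent.

(i) $H+\Sigma^\star\succ0$.

(ii) Some local controllers with these dead times provide indices satisfying $H+\bigoplus_i\Sigma_i\succ0$.

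(iii) Some linear local controllers with these dead times are plug-and-play stabilizing at level $\sigma_0$.

When these hold, the controllers can be chosen of the form (8). The nonlinear equilibrium is then Lyapunov stable, with or without idle buses.

*Proof.* Statements (i) and (ii) are equivalent by Theorem 3.

**(i) implies (iii).** Choose the parameters in (8) and a diagonal $\Sigma\prec\Sigma^c=\bigoplus_i\Sigma_i^c$ such that $H+\Sigma\succ0$. By (3), a line to an idle bus adds a positive semidefinite form to the Hessian. With $\tilde W_N$ taken for the enlarged network,

$$\sum_iS_i+\tilde W_N+\tfrac12y^T\Sigma y+\sum_{\rm idle}\tfrac12\big(\dot y'^TM'\dot y'+y'^TK'y'\big)$$

is therefore locally positive definite. It is nonincreasing by (10), which proves Lyapunov stability.

Controller (8) has the form (4), with diagonal entries $K=gs/(1+\varepsilon s-e^{-sh})$. In each channel,

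$$\frac{Z(s)}s=ms+d-\frac g2+\frac ks+\frac g2\,\frac{1+\Gamma}{1-\Gamma},\qquad\Gamma=\frac{e^{-sh}}{1+\varepsilon s}.$$

The last term is positive real because $|\Gamma|<1$ on $\operatorname{Re}s>0$. Its residue at $0$ is $g/(h+\varepsilon)$.

By (F2), the system with or without idle buses has $A(s)=A(0)+sF(s)$, where $A(0)\succ0$ and $F+F^\dagger\succeq2\gamma I$ for some $\gamma>0$. Hence $\|A(s)^{-1}\|\le1/(\gamma|s|)$ on $\operatorname{Re}s>0$. Also $A$ is analytic and invertible near $0$. This proves (iii).

**(iii) implies (i).** The argument has four steps.

*Step 1: isolating one bus.* Suppose functions analytic on $\operatorname{Re}s>0$ converge locally uniformly outside a discrete set. Then their limit extends analytically to the half-plane, by the maximum principle on small circles. We use this twice.

Attach an idle bus with $E_l(s)=M_l's^2+D_l's+K_l'$ to every bus $l$, through a line of susceptance $b$. Let $N_l=\operatorname{diag}(V_l^{*2},1)$. Eliminating the idle bus adds $bN_l(bN_l+E_l)^{-1}E_l$ to $Z_l$, and this term tends to $E_l$ as $b\to\infty$. Thus $(H+Z+\bigoplus_lE_l)^{-1}$ is analytic on $\operatorname{Re}s>0$.

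Next fix $i$, and let $K_l'=\rho I$ with $\rho\to\infty$ for all $l\ne i$. The $i$th diagonal block of the inverse tends to

$$(H_{ii}+Z_i+E_i)^{-1}.\tag{11}$$

Both limiting matrices that we invert are invertible for large real $s$, and so outside a discrete set. Hence (11) is analytic on $\operatorname{Re}s>0$ for every idle bus of level $\sigma_0$.

*Step 2: each bus dissipates at every frequency.* We claim that

$$\operatorname{Im}x^\dagger Z_i(\mathrm j\omega)x\ge0\tag{12}$$

for all $x\in\mathbb C^2$ and all $\omega>0$ at which $Z_i$ has no pole.

Suppose (12) fails. By perturbing $x$, we may assume that $\operatorname{Re}x$ and $\operatorname{Im}x$ are linearly independent. A real symmetric matrix $R$ is then uniquely determined by freely prescribed values $x^\dagger Rx\in\mathbb R$ and $x^TRx\in\mathbb C$. Its Gram matrix in the basis $\operatorname{Re}x,\operatorname{Im}x$ has eigenvalues $\frac12(x^\dagger Rx\pm|x^TRx|)$.

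Put $s_0=\delta+\mathrm j\omega$ and $D'=\eta I$, and let

$$\zeta=-\big(H_{ii}+Z_i(s_0)+\eta s_0I\big)x.$$

For a small fixed $\eta>0$, the vector $\zeta$ stays bounded and $\operatorname{Im}x^\dagger\zeta$ has a positive limit as $\delta\downarrow0$. Write $x^\dagger\zeta=\mu s_0^2+\rho$ with real $\mu,\rho$. Then

$$\mu=\frac{\operatorname{Im}x^\dagger\zeta}{2\delta\omega}\to+\infty,\qquad\rho=\operatorname{Re}x^\dagger\zeta+(\omega^2-\delta^2)\mu\to+\infty.$$

Define $M'$ and $K'$ by

$$x^\dagger M'x=\mu,\quad x^TM'x=0,\qquad x^\dagger K'x=\rho,\quad x^TK'x=x^T\zeta.$$

For small $\delta$ we have $M'\succ0$ and $K'\succ\sigma_0I$. The rows $x^\dagger$ and $x^T$ are independent, so $(M's_0^2+K')x=\zeta$. Thus $H_{ii}+Z_i+E_i$ is singular at $s_0$. This contradicts the analyticity of (11) and proves (12).

*Step 3: positive realness.* Remove the idle buses. Let $A=H+Z$ and $Y=sA^{-1}$. The function $A^{-1}$ is bounded on the open half-plane and meromorphic near its closure, so it is analytic on the closure.

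By (12), conjugate symmetry and continuity, $Y+Y^\dagger\succeq0$ on the imaginary axis. Moreover, $Y=O(|s|)$, and (4) gives $Y(s)/s\to0$ along the positive reals. Applying (F3) to $\exp(-x^\dagger Yx)$ for each $x$ shows that $Y$ is positive real.

By (F1), $A(s)/s$ is positive real. By (F2), $A$ is analytic at $0$, the real matrix $A(0)$ is symmetric and positive semidefinite, and

$$F(s)=\frac{A(s)-A(0)}s$$

is positive real. Since $A^{-1}$ is also analytic at $0$, we have $A(0)\succ0$.

*Step 4: using the dead time.* Apply the motion (9) in all $2n$ channels at once, with any $a\in\mathbb R^{2n}$. By Step 3, each $K_i$ is analytic and polynomially bounded on $\operatorname{Re}s\ge\alpha$, for every $\alpha>0$. There $\hat y$ decays faster than any power of $|s|$.

The delayed term of (4) therefore produces a signal whose $(i,r)$ component vanishes before time $h_{ir}$. Its product with $\dot y_{ir}$ is identically zero. Positive realness of $F$ and Parseval's identity on $\operatorname{Re}s=\alpha$ give

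$$\int_0^\infty e^{-2\alpha t}\,\dot y^T\big[m\ddot y+d\dot y+(H+k-A(0))y\big]\,dt\ge0,$$

where $m,d,k$ are the diagonal coefficient matrices of (1). Let $\alpha\to0$, and then let $\int\dot\chi^2\to1$. This gives $a^T(H+\Sigma^\star-A(0))a\ge0$. Hence $H+\Sigma^\star\succeq A(0)\succ0$. ∎

*Remark 4.* The level $\sigma_0$ is arbitrary. If (i) fails, every linear local design is either not stable as it stands, or is destabilized by new buses whose indices are as large as one pleases. Those buses may be stiff and lightly damped. The theorem does not exclude stabilizing one fixed system, or tolerating a restricted family of new buses.

### C. A Loading Limit for Condition C1

**Corollary 5.** For buses (1) with dead time, Condition C1 can be met if and only if

$$-\lambda<\min_{i,r}\Big(k_{ir}+\frac{2d_{ir}}{h_{ir}}\Big).$$

Under the hypotheses of Corollary 2(a), it therefore requires

$$h_{i1}\Lambda<\frac{2D_i}{\kappa}\tag{13}$$

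at every SG. The constant is best possible. At unit voltage, (13) reads $h_{i1}\bar Q<\frac{3+\sqrt{17}}2D_i$.

*Proof.* The equivalence follows from Theorem 3, and (13) then follows from Corollary 2.

For sharpness, take identical SGs whose voltage limit is at least $2D/h_1$, and any $\Lambda>0$ satisfying (13). Choose $\sigma\in(\kappa\Lambda,2D/h_1)$. Theorem 1(b) gives a network with loading $\Lambda$ and $-\lambda<\sigma$. Theorem 3 supplies the index $\sigma I$. ∎

## V. Case Study

All values below come from closed-form expressions.

### A. Tightness of the Network Bound

Consider one shunt-free ring of $N\ge5$ identical lines at unit voltage, with line angle $2\pi/N$. Its Fourier blocks are (7) with $\mu_1=\mu_2=1$ and zero indices. With $c=\cos(2\pi/N)$,

$$-\lambda/\bar Q=\sqrt{\tfrac14+(1+c)^2}-c-\tfrac12.$$

| $N$ | 6 | 12 | 24 | Bound $\kappa$ |
|---|---|---|---|---|
| $-\lambda/\bar Q$ | 0.5811 | 0.5658 | 0.5626 | 0.5616 |

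Twelve buses already come within one percent of the bound.

### B. Admissible Dead Time of the Generator

The SG in the 3-bus example of [1], [2] has $D=0.076$ and $X=0.125$. At load scale $1.5$, [2] reports the requirement $\sigma>0.4599$.

The voltage channel can supply more than $1/X=8$ for any dead time. By Theorem 3, the requirement can be met exactly when $h_1<2D/0.4599\approx0.33$ s. Beyond this value no local controller meets it, whatever the inertia. By Remark 3, the PI governor already fails for $h_1\ge0.26$ s.

## VI. Concluding Remarks

We have found exact limits on the two sides of the passivity index condition for lossless power systems. Under Assumption 1, line loading forces a least average index, which uneven allocation and cross-coupling cannot reduce. For buses of the form (1), dead time caps the index in each channel at $k+2d/h$. These caps decide whether linear plug-and-play stabilization is possible.

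For a generator, the angle limit can be much smaller than the voltage limit. The scalar Condition C1 is tied to the smaller one, while the exact condition $H+\Sigma^\star\succ0$ uses both. Lossy lines, actuator saturation and new buses with bounded parameters are not covered.
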